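# The worst-case cost of proportional prioritization in value iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritized replay selects what to update with probability proportional to a power $\alpha$ of the Bellman error. The rule is widely used, but its worst-case convergence rate has not been known, even for tabular problems with exact priorities. In this work we determine that rate. On a Markov decision process with $n$ states and effective horizon $H$, the error is halved after $O(nH^{1+\alpha}\log n)$ backups in expectation. For every $\alpha>0$ we construct processes with two actions and polynomially many states on which $nH^{1+\alpha-o(1)}$ backups are needed. Uniform sampling needs only $O(nH\log n)$, so every positive exponent has a polynomial cost. We also show that this cost disappears in policy evaluation, where every rule that favours larger errors matches value iteration up to logarithmic factors.

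## 1 Introduction

Planning and reinforcement learning algorithms improve a value function through many local updates, and they must decide which update to make next. A natural answer is to work where the Bellman equation is most violated. This is the principle of prioritized sweeping (Moore and Atkeson 1993; Peng and Williams 1993). Its stochastic form, *proportional prioritization*, samples with probability proportional to a power $\alpha$ of the error. It was introduced with prioritized experience replay by Schaul et al. (2016), who reported large gains over uniform sampling on both tabular problems and Atari games.

Much less has been proved. Li and Littman (2008) showed that prioritized sweeping converges and explicitly left its rate aside. Pham and Dam (2026) prove convergence of a recent variant by showing that every state is visited infinitely often. Rates are known when the sampling distribution is fixed (Tian, Young and Sutton 2022). For proportional prioritization, Fujimoto, Meger and Precup (2020) and Pan et al. (2022) identify the loss whose gradient the sampler follows in expectation, but this does not bound the number of updates.

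In neighbouring problems, sampling by a power of the violation keeps the guarantee of uniform sampling. This holds for matrix scaling (Abid and Gower 2018) and for the Kaczmarz method (Steinerberger 2021). We ask whether it also holds for the Bellman equation and, if not, what the true rate is.

**Our contribution**: We show that the worst-case cost of proportional prioritization grows as the power $1+\alpha$ of the horizon. The upper bound is a short coupon-collector argument. The main result is the matching lower bound, which holds for every $\alpha>0$, with two actions per state and the zero initialization. To our knowledge, no polynomial separation from uniform sampling was known for any fixed $\alpha$. We then show that prioritization loses at most logarithmic factors in policy evaluation, and also in control when the initialization is monotone.

### 1.1 The planning problem

A Markov decision process (MDP) with $n$ states and discount $\gamma=1-1/H$, where $H\ge2$, has Bellman operator

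$$F_s(v)=\max_a\Big\{r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,v_{s'}\Big\}.$$

This operator is monotone and is a $\gamma$-contraction in the maximum norm. The goal is to approximate its fixed point $v^*$. The case of one action per state is called *policy evaluation*.

**Notation:** We write $\|\cdot\|$ for the maximum norm. We call $F_s(v)$ the *target* of state $s$ and $\rho_s=F_s(v)-v_s$ its *residual*. A *backup* of $s$ is the assignment $v_s\leftarrow F_s(v)$. The number of backups until $\|v-v^*\|\le\varepsilon\|v^0-v^*\|$ is denoted by $K_\varepsilon$.

### 1.2 Asynchronous value iteration

Once every state has been backed up, in any order, the error has contracted by a factor $\gamma$ (Bertsekas and Tsitsiklis 1989). Cyclic sweeps therefore give $K_\varepsilon\le n\lceil H\log(1/\varepsilon)\rceil$, and uniform sampling costs at most a further factor $1+\log n$ in expectation. These are the baselines for a prioritized rule.

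## 2 Proportional prioritization

We study the rule with a known model, full backups and priorities that are always up to date. The order of the updates is then the only possible source of inefficiency.

> **Algorithm 1: Value iteration with proportional prioritization**
>
> **Data:** an MDP, a vector $v=v^0$, an exponent $\alpha>0$.
>
> While $F(v)\ne v$:
> 1. Sample a state $s$ with probability $p_s=|\rho_s|^\alpha/\sum_{s'}|\rho_{s'}|^\alpha$.
> 2. Set $v_s\leftarrow F_s(v)$.

Our positive results apply to a wider family, which contains the increasing probability functions of Abid and Gower (2018).

**Definition 1.** A sampling rule is *monotone* if, at every step, $|\rho_s|>|\rho_{s'}|$ implies $p_s\ge p_{s'}$.

Uniform, proportional, softmax, rank-based and greedy selection are all monotone.

## 3 Convergence analysis

We first state the main theorem and comment on it.

**Theorem 2.** *Fix $\alpha>0$.*

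*(a) For every MDP, every $v^0$ and every $\varepsilon\in(0,1)$, Algorithm 1 satisfies*

$$\mathbf E K_\varepsilon\le(4H)^\alpha\,n(1+\log n)\,\lceil2H\log(1/\varepsilon)\rceil.$$

*(b) For every $\delta>0$ there are constants $C$ and $H_0$ such that the following holds. For all $H\ge H_0$ and $n\ge H^C$, there is an MDP with $n$ states, at most two actions per state and rewards in $[-1,1]$, on which Algorithm 1 started at $v^0=0$ satisfies*

$$\mathbf P\big(K_{1/2}\ge nH^{1+\alpha-\delta}\big)\ge0.99.$$

Three remarks are in order.

1. Taking $n=\lceil H^C\rceil$ shows that the exponent $1+\alpha$ in part (a) is exact.
2. No positive exponent is free. For $\alpha=0.6$, the value used by Schaul et al., the worst-case dependence on the horizon is $H^{1.6}$, against $H$ for uniform sampling.
3. The lower bound counts only backups. It holds even if maintaining the priorities costs nothing.

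The lower bound is easiest to describe in continuous time, with each state updated at rate $|\rho_s|^\alpha$. A state with a self-loop and unit error has residual $1/H$, so it needs time of order $H^{1+\alpha}$ to halve its error. We keep most other states busy during this time by making them follow a rapidly oscillating value.

Each oscillation combines one value that jumps up with another that jumps down shortly afterwards. There are two difficulties. Large jumps must still be available at time almost $H^{1+\alpha}$, although discounting attenuates a signal within $H$ transitions. The jumps must also occur at almost deterministic times, although all updates are random. Lemmas 5 and 6 deal with the first difficulty, and Lemmas 7 and 8 with the second.

### 3.1 Useful lemmas

Fix $\alpha>0$ and $0<\eta<1/3$, let $H\to\infty$, and put

$$\Lambda=\lceil\log^2H\rceil,\qquad\theta=\Lambda^3/H,\qquad T=H^{1+\alpha-\eta}.$$

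Constants $c,C>0$ do not depend on $H$ and may change from line to line. *Polynomial* means $H^{O(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $H^{-\omega(1)}$. Our estimates are uniform, so polynomially many such events hold together w.o.p.

We specify an MDP by giving the target of each state as a maximum of at most two affine functions. Each function has nonnegative coefficients of sum at most $\gamma$. It is realized by an action that sends any remaining probability to an absorbing state of value zero. We use the same letter for a state and its current value. For now the initial values may be nonzero.

We run the algorithm in continuous time by the usual graphical construction. Each state has an independent Poisson process of unit intensity on $[0,\infty)^2$. A point $(t,y)$ triggers a backup at time $t$ if $y\le|\rho_s(t-)|^\alpha$. The resulting sequence of backups has exactly the law of Algorithm 1. In this time scale, disjoint components evolve independently, and adding states does not affect the states that they read.

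Call a point a *$b$-ring* if $y\le b^\alpha$. A state with $|\rho_s|\ge b$ is backed up at every $b$-ring. A state with $|\rho_s|\le b$ is backed up only at $b$-rings. A *path* is a sequence of distinct states.

**Lemma 3.** *Fix $b\in(0,1]$, polynomially many paths of polynomial length, and a time interval of polynomial length.*

1. *W.o.p., each state on these paths has a $b$-ring in every subinterval of length $\Lambda b^{-\alpha}$.*
2. *W.o.p., whenever $m\ge\Lambda$ consecutive states of a path have $b$-rings in order, these rings span a time greater than $mb^{-\alpha}/10$.*
3. *On a path $s_1,\dots,s_N$ with $N\ge\Lambda$, let $\tau_0=0$ and let $\tau_i$ be the first backup of $s_i$ after $\tau_{i-1}$. Suppose that $|\rho_{s_i}|$ has a constant value $h_i>0$ on $[\tau_{i-1},\tau_i)$. Then the variables $E_i=h_i^\alpha(\tau_i-\tau_{i-1})$ are independent standard exponentials. For bounded deterministic weights $u_i$, w.o.p.*
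$$\max_{j\le N}\Big|\sum_{i\le j}u_i(E_i-1)\Big|\le C\sqrt{\Lambda N}.$$

*Proof.* For the first claim, divide time into intervals of half the stated length. Each contains no ring with probability $e^{-\Lambda/2}$.

For the second, every interval of the stated length lies in one of polynomially many intervals of twice that length. In one of these, the expected number of ordered ring sequences on $m$ given states is $(m/5)^m/m!\le(e/5)^m$. A union bound proves both claims.

The third follows from the strong Markov property and Bernstein's inequality. ∎

We will often use the following consequence of the first claim. If a state has absolute residual at least $c$ and its target stays constant, then it reaches that target within time $C\Lambda$.

**Definition 4.** A state is a *rising edge* with height $A$ and window $I$ if, w.o.p., there is a time $\tau\in I$ such that its displacement $v_s(t)-v_s(0)$ equals $0$ for $t<\tau$ and $A$ for $t\ge\tau$. The number $A\in[c,1]$ and the interval $I$ are deterministic. We say that the edge *switches* at $\tau$. A *falling edge* is defined in the same way, with displacement $v_s(0)-v_s(t)$.

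A *fuse of precision $w$ on $[t_0,t_1]$* is a family of edges of the same sign, in an MDP of polynomial size, with two properties. Each edge has a window of length at most $w$. W.o.p., every open subinterval of $[t_0,t_1]$ of length $\Lambda^3$ contains a switching time.

The next two lemmas give fuses of precision

$$w_0=\Lambda(\theta T+\sqrt T).$$

The two signs need different constructions, because the Bellman operator takes maxima and not minima.

**Lemma 5.** *There is a falling fuse of precision $w_0$ on $[0,2T]$.*

*Proof.* Let $B=\lceil\theta^{-\alpha}\rceil$ and $Q=\lceil3T/B\rceil$. We build $Q$ blocks. Block $q$ has main states $y_{q,1},\dots,y_{q,B}$. To each main state we attach a tail of $\Lambda$ states, each with target $\gamma$ times its predecessor. Let $o_{q,i}$ be the last state in the tail of $y_{q,i}$. Put $r_q=o_{q,B}$ and $r_0\equiv0$. The main states are updated by

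$$y_{q,1}\leftarrow\gamma r_{q-1},\qquad y_{q,i}\leftarrow\gamma\max\{y_{q,i-1},r_{q-1}\}\quad(i\ge2).$$

Initially the main states of block $q$ equal $c_q=\gamma^{(q-1)(\Lambda+1)}$, and the $j$th state of each tail equals $\gamma^jc_q$. Since $Q\Lambda/H=H^{-\eta+o(1)}$, we have $c_q=1-o(1)$ uniformly in $q$. For $q\ge2$, every residual in block $q$ is zero as long as $r_{q-1}$ keeps its initial value.

Suppose that $r_{q-1}$ jumps from its initial value to zero at time $s$, and take $s=0$ for the first block. From then on, each state of block $q$ simply copies its predecessor with a factor $\gamma$. Say that a state switches at its first backup after its predecessor has switched. It then becomes zero for good.

An unswitched state equals $\gamma^m$ times the initial value of its $m$th predecessor, for some $m\ge0$. This value has reached it through $m$ backups of consecutive states, in order. We claim that $m<\Lambda$ throughout $[s,s+3B]$. As long as this is true, all unswitched values lie in $[\gamma^{2\Lambda}c_q,c_q]$. A state with an unswitched predecessor then has absolute residual at most $(2\Lambda+1)/H\le\theta$. A first violation would therefore need $\Lambda$ ordered $\theta$-rings within time $3B<\Lambda\theta^{-\alpha}/10$. Lemma 3(2) excludes this.

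The claim has two consequences. First, $o_{q,i}$ keeps its initial value until it switches, because its tail was initially in equilibrium. Second, every switch has size $c_q+O(\theta)$.

Now apply Lemma 3(3) to the path that runs through the main states and the last tail of each block. W.o.p. this path crosses each block in time at most $2B$. Every other tail is crossed within time $C\Lambda^2$ of the switch of its main state. So the whole block switches before $s+3B$, and the argument applies to all blocks by induction.

The total path has $(3+o(1))T$ states. If its $j$th state lies in block $q(j)$, then

$$\tau_j=\sum_{i\le j}E_i\big(c_{q(i)}^{-\alpha}+O(\theta)\big)=\sum_{i\le j}c_{q(i)}^{-\alpha}+O\big(\sqrt{\Lambda T}+\theta T\big).$$

Thus the $o_{q,i}$ are falling edges with windows of length at most $w_0$. Their switching times begin before $C\Lambda^2$, have gaps at most $C\Lambda^2$, and end after $2T$. ∎

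**Lemma 6.** *There is a rising fuse of precision $w_0$ on $[0,2T]$.*

*Proof.* Let $N=\lceil3T\rceil$ and $\sigma=\theta^{1+\alpha}/\Lambda^2$, so that $\sigma N=o(1)$.

*A slowly rising level.* Take $\lceil H^3\rceil$ independent states, each starting at $-1$ and updated by

$$Z\leftarrow\big(1-\sigma^{1/(1+\alpha)}\big)Z.$$

The coefficient is at most $\gamma$. Let $\bar Z$ be their average, and put $\hat z=\gamma\bar Z-1/H$ and $z(t)=\mathbf E\hat z(t)$. Then $z(0)=-1$ and $z'=\gamma\sigma\,\mathbf E|Z|^{1+\alpha}$. Since $\mathbf E|Z(t)|\ge1-\sigma t$, Jensen's inequality gives

$$\sigma/2\le z'(t)\le\sigma\qquad(0\le t\le2N).$$

Both $z$ and $\hat z$ are nondecreasing. Hoeffding's inequality at integer times therefore gives $|\hat z-z|\le1/H$ on $[0,2N]$, w.o.p.

Now take $x_0\equiv0$ and states $x_1,\dots,x_N$, starting at $-1$, with

$$x_i\leftarrow\max\{\gamma x_{i-1},\hat z\}.$$

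Define $\tau_i$ as in Lemma 3(3). The state $x_i$ lies in $[-1,0)$ before $\tau_i$ and is zero from $\tau_i$ on. We claim that w.o.p.

$$|x_i(t)-z(t)|\le\theta\qquad\text{whenever }t<\tau_i\text{ and }t\le2N.\tag{1}$$

*The lower bound in (1).* Put $h=\Lambda(\theta/3)^{-\alpha}$, so that $\sigma h+1/H\le\theta/3$. Suppose that $x_i(t)<z(t)-\theta$. Then $t>h$, and $\hat z\ge z(t)-\theta/3$ on $[t-h,t]$. So $x_i$ had no backup in this interval, although its residual exceeded $\theta/3$ throughout. This contradicts Lemma 3(1).

*The upper bound in (1).* Consider a first violation, by $x_i$ at time $t$. Until then, every state with an unswitched predecessor has absolute residual at most $3\theta$. Trace the value $x_i(t)$ back along the chain. It equals $\gamma^m\hat z(s)$ for some $s\le t$, where $s=0$ accounts for the initial values. It was carried to $x_i$ by $m$ ordered $3\theta$-rings in $[s,t]$. Hence

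$$x_i(t)\le z(s)+(m+1)/H.$$

If $m\ge\Lambda$, then Lemma 3(2) gives

$$z(t)-z(s)\ge\frac{\sigma m(3\theta)^{-\alpha}}{20}=\frac{m\Lambda}{20\cdot3^\alpha H}\ge\frac mH.$$

So $x_i(t)\le z(t)+\Lambda/H$ for every value of $m$, which is a contradiction.

*The switching times.* By (1), as long as $\tau_{i-1}\le2N$,

$$\tau_i-\tau_{i-1}=E_i\big(|z(\tau_{i-1})|^{-\alpha}+O(\theta)\big)=(1+o(1))E_i.$$

By induction this holds for all $i$, and $\tau_N=(1+o(1))N$. Define deterministic times by $t_0=0$ and $t_i=t_{i-1}+|z(t_{i-1})|^{-\alpha}$. Let $\Delta=\max_i|\tau_i-t_i|$. The function $|z|^{-\alpha}$ is $C\sigma$-Lipschitz, so Lemma 3(3) gives

$$\Delta\le C\sqrt{\Lambda N}+CN(\theta+\sigma\Delta).$$

As $\sigma N=o(1)$, we get $\Delta\le C(\sqrt{\Lambda T}+\theta T)$.

Finally, add states $o_i\leftarrow\max\{0,\gamma x_i+1/2\}$, starting at zero. Each is a rising edge of height $1/2$ that switches within time $C\Lambda$ after $\tau_i$. Since $\tau_i-\tau_{i-1}\le C\Lambda$, these edges form the required fuse. ∎

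To improve the precision, we will compute an order statistic of many independent switching times. This needs gates for both the earlier and the later of two switches. For each sign, one of these gates has to use an average, which halves the height. The next lemma restores the height using an edge that has switched earlier. The general plan of combining redundant copies with a restoring stage goes back to von Neumann (1956).

Put

$$\beta=\min\Big\{\frac2{2+\alpha},\frac1\alpha\Big\}<1.$$

In Lemmas 7 and 8, all new states start at zero and all formulas are written in displacements. The initial values of existing states are absorbed into rewards. In these coordinates we may use maxima for rising edges and minima for falling edges.

**Lemma 7.** *Suppose that $w\ge H^\eta$ and $\Lambda^7w^\beta\le H$. Let $e$ and $a_0$ be edges of the same sign such that, w.o.p., $a_0$ switches after $e$ and at most $\Lambda w$ later. Then one can add polynomially many states, the last of which is an edge that switches, w.o.p., after $a_0$ and at most $C\Lambda^3w^\beta$ later. Its height is at least $c$ times the height of $e$, with $c$ independent of the height of $a_0$.*

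*Proof.* Let $\kappa=w^{-1/(2+\alpha)}$ if $\alpha\le2$, and $\kappa=w^{-1/\alpha}$ otherwise. Put

$$d=\lceil\Lambda^2w\kappa^\alpha\rceil,\qquad\ell=\lceil\Lambda\sqrt d\rceil,\qquad k=\lceil1/\kappa\rceil,\qquad M=k\ell+3d.$$

In both cases $\ell\le d$, $M=O(\Lambda^2w^\beta)$ and $\kappa M/\ell=O(1)$. Let $\lambda_i=\gamma(1-\kappa)$ if $\ell$ divides $i$, and $\lambda_i=\gamma$ otherwise. Since $M\le H$, we have

$$\lambda_1\cdots\lambda_M\ge c.\tag{2}$$

Add states $a_1,\dots,a_M$ with

$$a_i\leftarrow\lambda_ia_{i-1}+\gamma\kappa\,e\,\mathbf 1\big\{i\in\{\ell,2\ell,\dots,k\ell\}\big\}.$$

Call a nonzero residual in this chain a *packet*. A backup of $a_i$ moves its packet to $a_{i+1}$ and multiplies its size by $\lambda_{i+1}$. If a packet is already there, the two sizes add.

Let $A_e$ be the height of $e$. When $e$ switches, packets of size $\gamma\kappa A_e$ appear at positions $\ell,2\ell,\dots,k\ell$. Until they meet, they move independently. Since $\lambda$ is periodic, they all have the same law of motion. By (2), the rates of their first $2d$ moves lie in $[c\kappa^\alpha,\kappa^\alpha]$.

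Let $S_j(m)$ be the time of the $m$th move of packet $j$ in this independent motion, measured from the switch of $e$. By Bernstein's inequality, w.o.p.

$$|S_j(m)-\mathbf ES_j(m)|\le C\kappa^{-\alpha}\sqrt{\Lambda d}\qquad(j\le k,\ m\le2d).$$

For $0\le m\le d$, the mean of $S_j(m+\ell)-S_{j+1}(m+1)$ is at least $(\ell-1)\kappa^{-\alpha}$. This is much larger than the deviation above, so the difference is positive. In other words, packet $j$ reaches each position only after packet $j+1$ has left it. Moreover $S_j(d)\ge d\kappa^{-\alpha}/2\ge\Lambda^2w/2$. So for a time $\Lambda^2w/2$, these packets neither meet one another nor pass position $k\ell+d<M$.

When $a_0$ switches, one more packet appears at position $1$. By (2), its size always remains at least a constant. It therefore crosses the chain within time $C\Lambda M=o(w)$, before any other packet can reach the end. On the way it absorbs all the others. Thus $a_M$ changes exactly once, when this packet leaves the chain.

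At that moment all residuals in the chain are zero. So $a_M$ equals its fixed-point value, which is deterministic and at most $1$. By (2), it is at least $ck\gamma\kappa A_e\ge cA_e$. ∎

**Lemma 8.** *Suppose that $w\ge H^\eta$ and $\Lambda^7w^\beta\le H$. If there is a fuse of precision $w$ on $[t_0,t_1]\subseteq[0,2T]$, then there is a fuse of the same sign and of precision $\Lambda^7w^\beta$ on $[t_0+5w,t_1-w]$.*

*Proof.* Let $u=\Lambda^5w^\beta=o(w)$, and fix an integer $t\in[t_0+4w,t_1-w]$. We first construct an edge with window $[t,t+u]$.

*An accurate order statistic.* The given fuse has polynomially many edges, and w.o.p. one of them switches in $(t,t+\Lambda^3]$. So there is an edge whose first change, at time $\tau$, satisfies

$$\pi:=\mathbf P(t<\tau\le t+\Lambda^3)\ge H^{-C}.$$

Its window must meet this interval, and therefore lies in $[t-w,t+2w]$. The same argument at time $t-4w$ gives an edge $e$ with window in $[t-5w,t-2w]$.

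Let $m$ be the least power of two with $m\ge\Lambda\pi^{-2}$. Take $m$ disjoint copies of the given MDP, and hence $m$ independent copies of $\tau$. Put

$$r=\big\lceil m\big(\mathbf P(\tau\le t)+\pi/2\big)\big\rceil.$$

By Hoeffding's inequality, w.o.p. fewer than $r$ copies have switched by time $t$, and at least $r$ have switched by time $t+\Lambda^3$. So the $r$th smallest switching time lies in $(t,t+\Lambda^3]$.

*Comparators.* Choose a constant $A>0$ below both the height of these copies and the output height that Lemma 7 guarantees for $e$. Consider two edges of height at least $A$. After multiplying them by coefficients at most $1$, we may read them as signals $a,b\in\{0,A\}$. Add two states with the following targets.

| | Earlier switch | Later switch |
|---|---|---|
| Rising | $\gamma\max\{a,b\}$ | $\gamma\max\{0,(a+b-A)/2\}$ |
| Falling | $\gamma\min\{A/2,(a+b)/2\}$ | $\gamma\min\{a,b\}$ |

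Each target changes exactly once, at the indicated switch, from zero to at least $\gamma A/2$. Pass each new state through the chain of Lemma 7, using the edge $e$. The two outputs are edges of height at least $A$ again. They follow the earlier and the later input switch with delay at most $C\Lambda^3w^\beta$.

*Sorting.* Batcher (1968) gives a comparator network of depth $O(\log^2m)=O(\Lambda)$ that sorts any $m$ numbers. Build this network from the comparators above. Minimum and maximum are monotone and commute with adding a constant. By induction on the depth, each wire therefore switches no earlier than it would in the ideal network, and at most $C\Lambda^4w^\beta$ later. In particular, all gates switch in $[t-w,t+3w]$, so the timing hypothesis of Lemma 7 holds at every step of the induction. The $r$th output is an edge with window $[t,t+u]$.

*Covering all times.* Attach to this output a chain of $\lceil20u\rceil\le H$ states, each with target $\gamma$ times its predecessor. All of them are edges of height at least $c$. Their switching times have gaps at most $C\Lambda$, so their windows have length at most $C\Lambda u\le\Lambda^7w^\beta$. By Lemma 3(2) with $b=1$, the last one switches after $t+2u$. Thus every open subinterval of $[t+u,t+2u]$ of length $\Lambda^3$ contains a switch.

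The disjoint union of these constructions over all $t$ has polynomial size and is the required fuse. ∎

### 3.2 Proof of Theorem 2

*Proof of (a).* Divide the run into phases. At the start of a phase let $E=\|v-v^*\|$. A backup leaves its state with error at most $\gamma E$, so the maximum error never increases. Call $s$ *bad* if

$$|v_s-v_s^*|>\Big(1-\frac1{2H}\Big)E,$$

and end the phase when no state is bad. A backup makes its state good, and a good state stays good.

A bad state has $|\rho_s|\ge|v_s-v_s^*|-\gamma E>E/(2H)$, while every state has $|\rho_s|\le2E$. When $j$ states are bad, one of them is therefore sampled with probability at least $j/(n(4H)^\alpha)$. Summing the expected waiting times over $j$ bounds the expected length of a phase by $(4H)^\alpha n(1+\log n)$. At most $\lceil2H\log(1/\varepsilon)\rceil$ phases are needed. ∎

*Proof of (b).* We may assume $\delta<1$. Take $\eta=\delta/3$.

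*Precise fuses.* Lemmas 5 and 6 give fuses of both signs with precision

$$w_0=H^{\max\{\alpha-\eta,\,(1+\alpha-\eta)/2\}+o(1)}.$$

The maximum in this exponent is strictly less than $1/\beta=\max\{1+\alpha/2,\alpha\}$. So $\Lambda^7w_0^\beta\le H$, and Lemma 8 applies.

Each application multiplies the exponent of the precision by $\beta+o(1)$. After a number of applications that depends only on $\alpha$ and $\eta$, the precision is at most $L:=H^\eta$. The size is still polynomial and the heights are still bounded below by a constant. Since $w_0=o(T)$, both fuses still cover $[T/2,T]$.

*An oscillating state.* Let $J=\lfloor T/(40L)\rfloor-1$, and put $s_j=T/2+20jL$ for $1\le j\le J$. As in the proof of Lemma 8, choose a rising edge with window in $[s_j-L,s_j+2L]$ and a falling edge with window in $[s_j+5L,s_j+8L]$. Rescale them to a common constant height $A$, and let

$$U_j\in\{0,A\},\qquad D_j\in\{0,-A\}$$

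be the rescaled changes in their values. Add a state $g_j$, starting at zero, with

$$g_j\leftarrow\gamma(U_j+D_j)/2.$$

Its target is $\gamma A/2$ between the two switches and zero at all other times.

Combine the $g_j$ in a binary tree of depth $O(\log H)$. Each internal state starts at zero and has target $\gamma$ times the maximum of its children. Since the pulses are well separated, each rise and each fall reaches the root within time $C\Lambda\log H<L$. So w.o.p., for every $j$, the root has a constant value at least $c$ on $[s_j+3L,s_j+5L]$ and is zero on $[s_j+9L,s_j+19L]$.

*A slow state.* Add a state $f\leftarrow\gamma f$, starting at $1$. Its backups occur at rate at most $H^{-\alpha}$, and each lowers it by at most $1/H$. Its expected decrease by time $T$ is at most $TH^{-1-\alpha}=o(1)$. So with probability $1-o(1)$ its error exceeds $1/2$ throughout $[0,T]$.

*Counting backups.* We have used polynomially many states. Choose $C$ so that their number is at most $H^C/2$. Let each of the remaining states, of which there are at least $n/2$, start at zero and have target $\gamma$ times the root.

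By Lemma 3(1), any one of these states follows all $J$ oscillations with probability $1-o(1)$. By Markov's inequality, at least half of them do so with probability $1-o(1)$. The number of backups before time $T$ is then at least

$$nJ/4\ge c\,nH^{1+\alpha-2\eta}\ge nH^{1+\alpha-\delta}.$$

In the fuses of Lemmas 5 and 6, every initial error is at most $1$. Every later gate maps displacements in $[-1,1]$ into $[-1,1]$, so the same is true of the gates. The state $f$ has initial error exactly $1$. Hence $\|v^0-v^*\|=1$, and all the backups just counted take place before the error is halved.

*Normalization.* Replace the rewards by

$$r'(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,v^0_{s'}-v^0_s.$$

The run from zero in the new MDP is the old run translated by $-v^0$, with the same residuals. This is the equivalence between initialization and potential-based shaping (Wiewiora 2003). Finally, multiplying all rewards by a positive constant changes neither the sampling probabilities nor $K_{1/2}$. So the rewards can be placed in $[-1,1]$. ∎

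### 3.3 Policy evaluation and monotone initializations

The hard instance uses both a choice between actions and residuals of both signs. If either is absent, every monotone rule is nearly as fast as cyclic sweeps.

**Theorem 9.** *Suppose that the MDP has one action per state, or that $F(v^0)\ge v^0$, or that $F(v^0)\le v^0$. Then every monotone sampling rule satisfies*

$$\mathbf EK_\varepsilon\le6nH(1+\log n)\,\lceil\log_2(2H/\varepsilon)\rceil.$$

The potential below is a vector form of the weighted residual norms that Frommer and Szyld (2022) use for greedy and fixed-probability relaxation. We combine it with a comparison to uniform sampling through monotonicity, an idea due to Abid and Gower (2018).

*Proof.* In each case there is a vector $u=u(v)$ with three properties:

1. $|v-v^*|\le u$ and $\|u\|\le2H\|v-v^*\|$.
2. $u_s\le|\rho_s|+\gamma\|u\|$ for every $s$.
3. A backup of $s$ lowers $u_s$ by at least $|\rho_s|$ and raises no coordinate of $u$.

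For policy evaluation, take $u=(I-\gamma P)^{-1}|\rho|$. The first two properties follow from $v^*-v=(I-\gamma P)^{-1}\rho$ and $u=|\rho|+\gamma Pu$. After a backup of $s$, the new residual satisfies

$$|\rho'|\le|\rho|-|\rho_s|(I-\gamma P)\mathbf e_s,$$

where $\mathbf e_s$ is the $s$th unit vector. Multiplying by the nonnegative matrix $(I-\gamma P)^{-1}$ gives the third property.

In the other two cases, backups preserve the inequality between $F(v)$ and $v$, and $v$ moves monotonically towards $v^*$. The vector $u=|v-v^*|$ then has all three properties.

We bound the expected number of backups needed to reduce $\|u\|$ from $U$ to $U/2$. Call a backup *large* if $|\rho_s|\ge U/(4H)$, and *small* otherwise. By the third property, there are at most $4nH$ large backups.

To count the small ones, we again use phases. A phase starts with $E=\|u\|>U/2$, and a state is bad while $u_s>(1-1/(2H))E$. By the second and third properties, a bad state has $|\rho_s|>U/(4H)$, and one backup makes it good. By monotonicity of the rule, each bad state is at least as likely to be sampled as any state whose backup would be small. With $j$ bad states, conditionally on the past,

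$$\mathbf P(\text{the backup is small})\le\frac nj\,\mathbf P(\text{a bad state is sampled}).$$

In a phase, a bad state is sampled at most once while exactly $j$ states are bad. Summing over steps and over $j$, the expected number of small backups in a phase is at most $n(1+\log n)$. At most $\lceil2H\log2\rceil\le2H$ phases are needed.

One halving of $\|u\|$ therefore costs at most $6nH(1+\log n)$ backups in expectation. By the first property, $\lceil\log_2(2H/\varepsilon)\rceil$ halvings suffice. ∎

## 4 Discussion

The factor $H^\alpha$ arises because a state of maximal error can have a residual $H$ times smaller than those of other states. A lower bound on the sampling probabilities removes it. If $p_s\ge\lambda/n$ at all times, then the proof of Theorem 2(a) holds with $1/\lambda$ in place of $(4H)^\alpha$.

Mixing with the uniform distribution therefore restores the baseline rate. So does the rank-based rule of Schaul et al. (2016) with exponent at most $1$, up to one more logarithm, since it has $\lambda\ge1/(1+\log n)$. Their proportional and rank-based rules thus have polynomially different worst-case costs in our model.

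The lower bound is asymptotic, and we have not tried to optimize the size of the instance. It leaves a factor $H^{o(1)}\log n$ undetermined. It concerns exact priorities with no additive offset, and it does not address stale priorities, sampled transitions or function approximation.

## 5 Conclusion

For value iteration with proportional prioritization, the worst-case exponent of the horizon is exactly $1+\alpha$, for every $\alpha>0$ and already with two actions per state. In policy evaluation, and in control from a monotone initialization, the exponent is $1$ for every monotone rule. The extra cost comes from the combination of a choice between actions with residuals of both signs.
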